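# Affine Group Convolutional Networks Are Stable Only in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group convolutional neural network achieves affine equivariance by lifting a signal to the affine group, filtering it there, and pooling over $\mathrm{GL}_d(\mathbb R)$. We determine which max-pooled networks of this kind, of any depth, depend continuously on an input in $L^p(\mathbb R^d)$, where $d\ge2$ and $p<\infty$. If $d\ge3$ or $p<2$, no nontrivial network does. A typical signal then contains approximate affine copies of every pattern at almost every point, so every network returns a constant. If $d=2$ and $p\ge2$, a network is stable exactly when it does not fire on functions of one linear variable. For $p>2$, differences of these stable networks approximate every continuous affine-equivariant operator. No nontrivial network is uniformly continuous, even in the plane. The proofs rest on a nested Kakeya construction and on a planar maximal inequality.

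## 1 Introduction

Convolutional neural networks share weights across translations, so a feature learned at one position is recognized at all others. Group convolutional neural networks (G-CNNs) share weights across a larger group [2, 3]. The affine group is a natural choice in vision, because it describes to first order how the image of a surface changes with the viewpoint.

Mohaddes and Lederer [1] ask whether a G-CNN over the full affine group treats two pictures alike when one is close to an affine transform of the other, in the $L^1$ norm or the supremum norm. Their networks consist of lifting, convolution and projection layers. They control the first two layers in the supremum norm. They also bound a final integral over the group, assuming that the lifted signals are close in $L^1$ of the group. This leaves open what pooling over the noncompact group $\mathrm{GL}_d(\mathbb R)$ does to an input error that is small in the mean.

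In this paper, we answer that question for the projection layer. The answer depends on the dimension: stable and expressive networks exist for images, and none exist for volumes or videos.

Related work falls into three groups. The first constructs affine architectures [4, 5]. MacDonald, Ramasinghe and Lucey [4] note that the affine action is not proper. They pool over a compact part of the group, which gives only local invariance. The second group proves stability estimates [6, 7, 8]. The recent bounds of King, Mixon, Perlmutter and Ver Hoef [8] cover small affine perturbations and pooling over a transversal of a cocompact subgroup. The third group proves universality. Yarotsky [9] treats translations and planar rigid motions. Kumagai and Sannai [10] treat many noncompact groups, and point out that their theorem does not apply to $\mathrm{GL}_d(\mathbb R)$. We know of no earlier work that decides the $L^p$ stability of the projection over all of $\mathrm{GL}_d(\mathbb R)$.

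Our tools come from real analysis. Averages over arbitrary rectangles fail to differentiate integrals [11, 12], which already suggests trouble for a single averaging filter. To defeat every nonlinear network, one must imitate a whole pattern. We do this by nesting Perron trees, written in a form adapted from Keich [13]. Prescribing different behaviour at different times follows Falconer [14], placing plane waves on tubes follows Fefferman [15], and the category argument resembles those for typical measures [16]. In the plane we rely on a theorem of Lacey and Li [17], which complements a maximal estimate of Bourgain discussed there.

Our contributions are the following.

1. We show that in dimension at least three, a typical signal displays every pattern at almost every point. Max pooling then returns a constant, and Haar pooling diverges.
2. We show that in the plane, for $p\ge2$, only one-dimensional patterns arise in this way. This characterizes the stable networks.
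3. We prove that the stable planar networks are universal for $p>2$, although no nontrivial one has a modulus of continuity.

### 1.1 Preliminaries

Throughout, $d\ge2$ and $1\le p<\infty$. Signals are real valued, $|S|$ denotes Lebesgue measure, and $B_R$ is the ball of radius $R$ about the origin. A property holds for *typical* $f\in L^p$ if it holds on a countable intersection of dense open sets. By Baire's theorem, such signals are dense.

**Definition 1 (View).** The affine group $G_d$ consists of the maps $g=[x,A]:y\mapsto x+Ay$ with $A\in\mathrm{GL}_d(\mathbb R)$. The view of $f$ at $x$ through $A$ is
$$f_{x,A}(y)=(f\circ g)(y)=f(x+Ay).$$

We compare views by means of smooth filters.

**Definition 2 (Pattern distance).** For $u\in L^1_{\rm loc}(\mathbb R^d)$ and $R\ge1$, let
$$[u]_R=\sup\big\{|\langle u,\varphi\rangle|:\ \varphi\in C_c^\infty(B_R),\ |\nabla^i\varphi|\le1\text{ for }0\le i\le5\big\}.$$

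This seminorm is invariant under orthogonal maps, and $[u]_R\le\|u\|_{L^1(B_R)}$.

**Definition 3 (Ridge function).** A ridge function has the form $y\mapsto h(\theta\cdot y)$, where $|\theta|=1$ and $h\in L^1_{\rm loc}(\mathbb R)$.

Constants, straight edges and plane waves are ridge functions. Corners and blobs are not.

### 1.2 Group convolutional neural networks architecture

We use the layers of [1, 3, 4], with smooth lifting kernels and arbitrary depth and width.

**Definition 4 (Lifting layer).** For $k\in C_c^\infty(\mathbb R^d;\mathbb R^n)$ and $g=[x,A]$, let
$$(\mathcal Kf)(g)=\frac1{|\det A|}\int k(g^{-1}y)f(y)\,dy=\langle f_{x,A},k\rangle .$$

**Definition 5 (Group convolution layer).** Such a layer maps a vector-valued function $\phi$ on $G_d$ to
$$g\mapsto\sigma\Big(\int_{G_d}d\kappa(h)\,\phi(gh)+b\Big).$$
Here $\kappa$ is a finite, compactly supported, matrix-valued measure, $b$ is a bias, and $\sigma$ is Lipschitz. A point mass at the identity gives a $1\times1$ convolution.

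Apply a lifting layer and finitely many convolution layers, ending in one channel. The feature at $g$ is $F(f\circ g)$, where $F(u)$ is the feature of the input $u$ at the identity. It is a Lipschitz function of the numbers $\langle u,|\det h|^{-1}k\circ h^{-1}\rangle$, in the supremum norm over a compact set of $h$. These kernels are supported in a common ball and have uniformly bounded derivatives. After subtracting the constant $F(0)$, every network therefore fits the next definition.

**Definition 6 (Detector).** A detector is a map $F:L^1_{\rm loc}(\mathbb R^d)\to\mathbb R$ such that, for some $L$ and $R$,
$$F(0)=0,\qquad |F(u)-F(u')|\le L[u-u']_R.\tag{1}$$
It is *nontrivial* if $\sup F>0$. It is *edge-blind* if $F(r)\le0$ for every ridge function $r$.

**Definition 7 (Projection layers).** The max projection and the Haar projection are
$$T_Ff(x)=\sup_{A\in\mathrm{GL}_d(\mathbb R)}F(f_{x,A}),\qquad P_Ff(x)=\int_{\mathrm{GL}_d(\mathbb R)}F(f_{x,A})\,\frac{dA}{|\det A|^d}.$$

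Both commute with $f\mapsto f\circ g$ for all $g\in G_d$. For $f\in L^p$, the function $T_Ff$ is lower semicontinuous. It is nonnegative, because $f_{x,\lambda\mathrm{Id}}\to0$ in $L^1(B_R)$ as $\lambda\to\infty$. In particular, a trivial detector gives $T_F=0$.

## 2 Main Result

This section states the classification and the results behind it. The proofs of Theorems 2–7 are in the Appendix.

### 2.1 Problem Statement

Suppose that $f_1$ is close to $f_2\circ g$ in $L^p$. We want $T_Ff_1$ to be close to $(T_Ff_2)\circ g$. By equivariance, this is a question about the continuity of $T_F$, and we ask for very little.

**Definition 8 (Stability).** An operator $T$ is stable on $L^p$ if $Tf$ is finite almost everywhere for each $f\in L^p$, and $f_n\to f$ in $L^p$ implies $Tf_n\to Tf$ in measure on bounded sets.

**Theorem 1 (Classification of stable affine G-CNNs).** *Let $F$ be a nontrivial detector. Then $T_F$ is stable on $L^p(\mathbb R^d)$ if and only if $d=2$, $p\ge2$ and $F$ is edge-blind.*

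*Proof.* Sufficiency is part of Theorem 5. If one of the three conditions fails, Theorem 3 gives $c>0$ such that $T_Ff\ge c$ almost everywhere for a dense set of $f$. Since $T_F0=0$, stability fails. ∎

The negative direction comes from a property of signals that does not mention networks. Put
$$\mathcal P=\begin{cases}L^1_{\rm loc}(\mathbb R^d)&\text{if }d\ge3\text{ or }p<2,\\ \text{the set of ridge functions}&\text{if }d=2\text{ and }p\ge2.\end{cases}$$

**Theorem 2 (Views of a typical signal).** *For typical $f\in L^p(\mathbb R^d)$, almost every $x$ has the following property. For all $u\in\mathcal P$, $R\ge1$ and $\varepsilon>0$, there is $A\in\mathrm{GL}_d(\mathbb R)$ with*
$$\|A\|<\varepsilon,\qquad [f_{x,A}-u]_R<\varepsilon.$$

**Theorem 3 (Collapse of the projection layer).** *For $f$ and $x$ as in Theorem 2, every detector satisfies $T_Ff(x)\ge\sup_{\mathcal P}F$. The integral $P_Ff(x)$ is not absolutely convergent unless $F$ vanishes on $\mathcal P$. In particular, if $d\ge3$ or $p<2$, then*
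$$T_Ff=\sup F\quad\text{almost everywhere.}$$

**Remark 1.** One arbitrarily small perturbation of the input thus defeats all networks at once. If pooling is restricted to a compact set of matrices, the output on a typical signal tends to the same constant as that set grows. For $d\ge3$, the proof uses only the maps $(z,t)\mapsto\lambda(\delta z+tv,t)$. The collapse of max pooling therefore already occurs for Galilean transformations combined with spatial and temporal scalings, which are basic symmetries of video [18].

The positive direction says that in the plane, for $p\ge2$, all extreme views are nearly ridge functions. Let $a(A)$ be the smallest singular value of $A\in\mathrm{GL}_2(\mathbb R)$. For a unit vector $e$, let $\mathcal R_e$ be the linear space of ridge functions that are constant along $e$. Fix $R$ and define
$$Df(x,A)=\sup_{|e|=1,\ |Ae|=a(A)}\ \inf_{r\in\mathcal R_e}[f_{x,A}-r]_R .$$
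This is a seminorm in $f$. With $K_n=\{A:\|A\|,\|A^{-1}\|\le n\}$, put
$$D^*f(x)=\sup_ADf(x,A),\qquad D_n^*f(x)=\sup_{A\notin K_n}Df(x,A).$$

**Theorem 4 (Views of a planar signal).** *On $\mathbb R^2$,*
$$\|D^*f\|_{L^{2,\infty}}\le C_R\|f\|_2,\qquad \|D^*f\|_p\le C_{R,p}\|f\|_p\quad(p>2).$$
*If $f\in L^p(\mathbb R^2)$ and $p\ge2$, then $D_n^*f\to0$ almost everywhere.*

**Theorem 5 (Stability in the plane).** *Let $d=2$ and $p\ge2$, and let $F$ be edge-blind.*

*(a) $T_F$ is stable on $L^p$. If $p>2$, it maps $L^p$ continuously into $L^p$, and $\|T_Ff\|_p\le C\|f\|_p$.*

*(b) Suppose there is $\tau>0$ such that $F(u)=0$ whenever $[u-r]_R<\tau$ for some ridge function $r$. Then $P_Ff$ converges absolutely almost everywhere for each $f\in L^p$, and $P_F$ is stable on $L^p$.*

In the supremum norm, (1) gives $\|T_Ff-T_Ff'\|_\infty\le L|B_R|\,\|f-f'\|_\infty$ for bounded signals, in line with the layerwise estimates of [1]. Theorem 1 and the next theorem show that no nontrivial network has such a bound in any $L^p$ with $p<\infty$.

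**Theorem 6 (No modulus of continuity).** *Let $d=2$, and let $F$ be nontrivial and edge-blind. There are $c>0$ and uniformly bounded signals $f_n,f_n'$, supported in one ball, such that*
$$|\{f_n\ne f_n'\}|\to0,\qquad |\{T_Ff_n'-T_Ff_n\ge c\}|\ge c .$$

### 2.2 Approximation in the Plane

Requiring edge-blindness costs no expressive power.

**Theorem 7 (Universality).** *Let $p>2$. Let $\Psi:L^p(\mathbb R^2)\to L^p(\mathbb R^2)$ be continuous, with $\Psi(f\circ g)=(\Psi f)\circ g$ for all $g\in G_2$. For every compact set $\mathcal C\subset L^p\setminus\{0\}$ and every $\varepsilon>0$, there are edge-blind ReLU networks $F_+$ and $F_-$ with*
$$\sup_{f\in\mathcal C}\|\Psi f-(T_{F_+}f-T_{F_-}f)\|_p<\varepsilon .$$

For $d\ge3$ or $p<2$, Theorem 3 shows that such approximation fails even with arbitrary detectors, for the identity operator and a single typical input.

## 3 Examples

**Example 1 (One filter).** Let $F(u)=\langle u,k\rangle$ with $k\ne0$. This covers every nonzero network without activation functions. Some real plane wave $r$ has $\langle r,k\rangle>0$, since $\hat k\ne0$. Hence $T_F$ is unstable for all $d$ and $p$. For typical $f$, the integral $P_Ff$ fails to converge absolutely almost everywhere. Vanishing moments of $k$ do not help.

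**Example 2 (Hessian detector).** Let $\int k=1$ and $\tau>0$, and let $s_{\min}$ denote the smallest singular value. Put
$$F(u)=\big(s_{\min}\langle u,\nabla^2k\rangle-\tau\big)_+ .$$
This is a relative of the classical affine interest point detectors [19]. It is unbounded on quadratic polynomials. The matrix $\langle r,\nabla^2k\rangle$ is singular for every ridge function $r$, so Theorem 5 applies, and both projections are stable on $L^2(\mathbb R^2)$. On $\mathbb R^3$, the same formula gives $T_Ff=P_Ff=\infty$ almost everywhere for typical $f\in L^2$.

## 4 Conclusion

Among the dimensions $d\ge2$, max pooling over all linear transformations is compatible with $L^p$ stability only for $d=2$. There it requires $p\ge2$ and a network that ignores edges. For $p>2$, such networks are universal.

These results concern the continuous model and give no rates for pixel grids. Two questions remain open. First, our perturbations for patterns other than ridge functions have large amplitude on a small set, and we do not know which networks are stable on uniformly bounded signals when $d\ge3$. Second, for the planar Haar projection, a gap remains between the necessary condition in Theorem 3 and the sufficient condition in Theorem 5(b).

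## 5 Appendix

### Proof of Theorem 2

Write points of $\mathbb R^d$ as $(z,t)$, with $z\in\mathbb R^m$ and $m=d-1$, and think of $t$ as time. We split a pattern into plane waves in $z$ and display them one at a time on a family of moving balls. While a wave is displayed, the balls pile up by sliding along its wave fronts, so the display costs almost nothing. This sliding needs $m\ge2$, which is where the dimension enters.

A *moving ball* has the form $U(t)=U(0)+tv_U$, where $U(0)\subset\mathbb R^m$ is an open ball. A *slot* is an interval $J=(\alpha,\alpha+4h)$, and its *core* is $I=[\alpha+h,\alpha+2h]$. Fix disjoint slots in $[-M,M]$. A finite family of moving balls is *admissible* if, for $|t|\le M$, the balls lie in the unit ball and are pairwise disjoint unless $t$ lies in a slot. Its *mass* is the sum of their volumes. Taking $t=M$ shows that the mass is at most the volume of the unit ball.

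**Lemma 8.** *Fix one slot $J\subset[-M,M]$ and a unit vector $w\in\mathbb R^m$. There is $c>0$ such that, for every $\varepsilon>0$, some admissible family of mass at least $c$ has the following properties. Its balls have equal radii and velocities in $\mathbb Rw$, and their union has volume at most $\varepsilon$ at every time in the core.*

*Proof.* After an affine change of time, $J=(0,4)$ and $I=[1,2]$. Let $N$ be even. For $1\le k\le N$ and $\omega\in\{0,1\}^N$, put
$$s_k=1+\frac{2k}N,\qquad b_k(t)=\frac t{s_k}-1,\qquad q_\omega(t)=\sum_{k=1}^N\omega_k2^{-k}b_k(t),\qquad\rho=\frac{2^{-N}}6 .$$
If $t\notin J$, then $|b_1(t)|\ge\dots\ge|b_N(t)|\ge1/3$. So if $\omega$ and $\omega'$ first differ at $k$,
$$|q_\omega(t)-q_{\omega'}(t)|\ge|b_k(t)|\Big(2^{-k}-\sum_{k<i\le N}2^{-i}\Big)\ge2\rho .$$

If $t\in I$, let $k\le N/2$ be the least index with $s_k\ge t$. Then $|b_i(t)|\le2(i-k+1)/N$ for $i\ge k$, and hence
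$$\sum_{i\ge k}2^{-i}|b_i(t)|\le8\cdot2^{-k}/N .$$
Group the $\omega$ by their first $k-1$ digits. The union of the intervals $(q_\omega(t)-\rho,q_\omega(t)+\rho)$ then has length at most $8/N+2^{-N/2}$.

Take the balls of radius $\rho$ centred at $q_\omega(t)w+z'$, where $z'$ runs through a grid of spacing $2\rho$ in a unit cube of $w^\perp$. Their mass is bounded below independently of $N$. They are disjoint for $t\notin J$, and their union has volume $O(1/N)$ for $t\in I$. Since $|q_\omega(t)|\le|t|+1$, a spatial dilation independent of $N$ places them in the unit ball for all the required times. ∎

**Lemma 9.** *Fix disjoint slots $J_1,\dots,J_n\subset[-M,M]$ with cores $I_l$, and unit vectors $w_1,\dots,w_n$. There is $c>0$ such that, for every $\varepsilon>0$, some admissible family $\mathcal U$ of mass at least $c$ satisfies*
$$\int_{\mathbb R^m}\nu_l(z,t)^p\,dz\le\varepsilon\qquad(t\in I_l,\ 1\le l\le n).$$
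*Here $\nu_l(z,t)$ is the number of distinct classes $v_U+\mathbb Rw_l$ among the $U\in\mathcal U$ with $z\in U(t)$.*

*Proof.* We use induction on $n$. For $n=0$, take the stationary unit ball.

Let $\mathcal U'$ work for the first $n-1$ slots. Apply Lemma 8 to $J_n$ and $w_n$ with accuracy $\varepsilon(\#\mathcal U')^{-p}$. This gives a family $\mathcal V$ with centres $c_V(t)$ and common radius $\rho$, where $\rho^m\#\mathcal V\le1$. Define
$$\mathcal U=\{c_V(t)+\rho\,U(t):\ V\in\mathcal V,\ U\in\mathcal U'\}.$$
This family is admissible. Its mass is $\rho^m\#\mathcal V$ times that of $\mathcal U'$, so it is bounded below independently of $\varepsilon$. Its velocities are $v_V+\rho v_U$.

Let $t\in I_l$ with $l<n$. The balls $V(t)$ are disjoint, and on each of them $\nu_l$ is a rescaled copy of the corresponding function for $\mathcal U'$. So the integral is at most $\rho^m\#\mathcal V\,\varepsilon\le\varepsilon$.

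Let $t\in I_n$. Since $v_V\in\mathbb Rw_n$, we have $\nu_n\le\#\mathcal U'$. Also $\nu_n$ vanishes outside $\bigcup V(t)$. So the integral is again at most $\varepsilon$. ∎

**Lemma 10.** *Let $u\in L^1_{\rm loc}$, $R\ge1$ and $\varepsilon>0$. There are disjoint slots in $[-R,R]$, whose closures avoid $0$, and a function*
$$\tilde u(z,t)=\sum_{l=1}^na_l1_{I_l}(t)\cos(\xi_l\cdot z+\theta_l)$$
*with $[u-\tilde u]_R<\varepsilon$. If $u$ depends only on $t$, one can take all $\xi_l=0$. The slots may be replaced by arbitrary open subintervals, after adjusting the $a_l$.*

*Proof.* By approximation in $L^1(B_R)$, we may assume that $u=\sum_{i=1}^q\alpha_i(t)\cos(\xi_i\cdot z+\theta_i)$ with continuous $\alpha_i$. If $u$ depends only on $t$, one term with $\xi_1=0$ suffices.

Cut $[-R,R]$ into intervals $E$ of length at most $\lambda$. In each $E$, choose $q$ disjoint slots whose closures avoid $0$. Replace $\alpha_i1_E$ by the function that is constant on the $i$th core, vanishes elsewhere, and has the same integral. The test functions are $1$-Lipschitz, so the total error is $O(\lambda)$, whichever slots were chosen. ∎

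**Proposition 11.** *Let $u\in L^1_{\rm loc}$. If $d=2$ and $p\ge2$, assume that $u$ depends only on $t$. For all $R\ge1$ and $\varepsilon>0$, there is $c>0$ with the following property. For every axis-parallel cube $Q$ and every $\varepsilon'>0$, there are a bounded function $\eta$ supported in $Q$ and a set $X\subset Q$ such that*
$$\|\eta\|_p^p\le\varepsilon'|Q|,\qquad |X|\ge c|Q|,$$
*and every $x\in X$ has a matrix $A$ with $x+AB_R\subset Q$ and $[\eta_{x,A}-u]_R<\varepsilon$.*

*Proof.* By translation and dilation, we may take $Q=[-4R,4R]^d$. Choose $\tilde u$ by Lemma 10 with accuracy $\varepsilon/3$. For $0<\gamma\le1$, put
$$Z=\{z\in\mathbb R^m:\ |e^{i\xi_l\cdot z}-1|<\gamma\text{ for all }l\}.$$
Fix $\gamma$ so small that $[-\gamma,\gamma]$ misses the slots and
$$\|\tilde u(z'+\cdot,t_0+\cdot)-\tilde u\|_{L^1(B_R)}<\varepsilon/3\qquad(z'\in Z,\ |t_0|\le\gamma).\tag{2}$$
By the Kronecker–Weyl theorem, $Z$ fills at least a fixed positive proportion of every sufficiently large ball.

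Choose unit vectors $w_l\perp\xi_l$ whenever possible, and put $w_l=1$ otherwise. The second case occurs only if $d=2$ and $p<2$. Take $\mathcal U$ from Lemma 9, with $M=R$ and a small accuracy $\varepsilon_1$. Define
$$\Sigma_l(z,t)=\{\xi_l\cdot v_U:\ U\in\mathcal U,\ z\in U(t)\},$$
$$\eta_\delta(z,t)=\sum_la_l1_{I_l}(t)\sum_{s\in\Sigma_l(z,t)}\cos\Big(\frac{\xi_l\cdot z-st}\delta+\theta_l\Big).$$
Each value of $s$ is counted once, however many balls produce it. We shall choose $\varepsilon_1$ first and $\delta$ last.

*The norm.* If $w_l\perp\xi_l$ for all $l$, then $\#\Sigma_l\le\nu_l$. Hence
$$\|\eta_\delta\|_p^p\le\varepsilon_1\sum_l|a_l|^p|I_l|.$$
In the remaining case, $p<2$. For $t\in I_l$ we have $|\eta_\delta|\le|a_l|\,\big|\sum_{s\in\Sigma_l}e^{ist/\delta}\big|$. By the Riemann–Lebesgue lemma,
$$\limsup_{\delta\to0}\|\eta_\delta\|_2^2\le\sum_la_l^2\int_{I_l}\int\#\Sigma_l\,dz\,dt\le C.$$
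Here $C$ does not depend on $\varepsilon_1$, because the inner integral is at most the mass of $\mathcal U$. Also $|\{\eta_\delta\ne0\}|\le2R\varepsilon_1$. For small $\delta$, Hölder's inequality gives $\|\eta_\delta\|_p^p\le C'\varepsilon_1^{1-p/2}$. In both cases, the norm can be made as small as required.

*The set $X$.* Let $X_\delta$ consist of the points
$$x=(z_0+t_0v_U,\ t_0),\qquad U\in\mathcal U,\quad|t_0|\le\gamma,\quad z_0\in\tfrac12U(0)\cap\delta Z,\tag{3}$$
where $\frac12U(0)$ is the concentric ball of half the radius. The balls are disjoint at these times. So for small $\delta$, the measure of $X_\delta$ is at least a constant multiple of the mass of $\mathcal U$. This lower bound does not depend on $\varepsilon_1$.

*The views.* For $x$ as in (3), take
$$A(y,\tau)=(\delta y+\tau v_U,\ \tau).\tag{4}$$
Admissibility gives $|v_U|\le1$, so $x+AB_R\subset Q$ when $\delta\le1$. Write $t=t_0+\tau$. The spatial part of $x+A(y,\tau)$ is $z_0+\delta y+tv_U$, which lies in $U(t)$ for $|y|\le R$ and small $\delta$. At this point, the phase of the term $(l,s)$ is
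$$\xi_l\cdot(z_0/\delta+y)+\theta_l+(\xi_l\cdot v_U-s)\,t/\delta .$$
The terms with $s=\xi_l\cdot v_U$ add up to $\tilde u(z_0/\delta+y,t_0+\tau)$.

Consider any other term and fix $y$. The set of $\tau$ at which this term is present is a union of at most $\#\mathcal U$ intervals, since each moving ball sweeps out a convex set. Integration by parts in $\tau$ shows that the term has seminorm $O(\delta)$, uniformly in $x$. By (2), $[(\eta_\delta)_{x,A}-u]_R<\varepsilon$ for small $\delta$. ∎

*Completion of the proof of Theorem 2.* By density, it suffices to treat polynomials $u$ with rational coefficients. In the ridge case, we may also assume that $u$ depends only on $t$, since $A$ can be composed with a rotation. Fix such a $u$, an integer $R$, and rational numbers $\varepsilon>0$ and $\beta$. Put
$$E(f)=\{x:\ [f_{x,A}-u]_R<2\varepsilon\text{ for some }A\text{ with }\|A\|<\varepsilon\},$$
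$$S(f)=\{x:\ |f(x)-\beta|\le\varepsilon/|B_R|\}.$$
The set $E(f)$ is open. Let $c$ be the constant of Proposition 11 for $u-\beta$. For a dyadic cube $Q$ and $j\in\mathbb N$, consider
$$\mathcal O=\{f\in L^p:\ |E(f)\cap Q|>c\,|S(f)\cap Q|-1/j\}.$$

Suppose that $f_n\to f$ in $L^p$. Every point of $E(f)$ lies in $E(f_n)$ for large $n$, and $\limsup|S(f_n)\cap Q|\le|S(f)\cap Q|$. Hence $\mathcal O$ is open.

To prove density, let $f$ be a compactly supported dyadic step function. Tile $Q$ by cubes of diameter less than $\varepsilon$ on which $f$ is constant. On each tile contained in $S(f)$, add the function given by Proposition 11 for $u-\beta$. The total perturbation $\eta$ is arbitrarily small in $L^p$ and is supported in $S(f)$. Therefore
$$|E(f+\eta)\cap Q|\ge c|S(f)\cap Q|\ge c|S(f+\eta)\cap Q|,$$
and $f+\eta\in\mathcal O$.

Now let $f$ lie in all of these countably many sets. Then $|E(f)\cap Q|\ge c|S(f)\cap Q|$ for every dyadic cube $Q$. By Lebesgue differentiation, almost every point of $S(f)$ lies in $E(f)$. Letting $\beta$ run through the rationals shows that $E(f)$ has full measure. Intersecting over $u$, $R$ and $\varepsilon$ proves the theorem. ∎

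### Proof of Theorem 3

The bound on $T_F$ follows from Theorem 2 and (1).

Suppose that $F(u)\ne0$ for some $u\in\mathcal P$. Then $|F(u\circ B)|\ge c>0$ for all $B$ in a compact neighbourhood $\mathcal N$ of the identity matrix. There are $R'$ and $C$ such that $[v\circ B]_R\le C[v]_{R'}$ for all $v$ and all $B\in\mathcal N$. Theorem 2 gives $A_n\to0$ with $[f_{x,A_n}-u]_{R'}\to0$. For large $n$, we thus have $|F(f_{x,A})|\ge c/2$ on $A_n\mathcal N$. These sets have the same positive Haar measure, and a subsequence of them is pairwise disjoint. ∎

### Proof of Theorem 4

Let $H_v$ be the Fourier multiplier on $\mathbb R^2$ with symbol $\operatorname{sgn}(v\cdot\xi)$, and let $H^*g=\sup_{|v|=1}|H_vg|$. We use the following result.

**Theorem (Lacey and Li [17, Theorem 1.1]).** *If $\zeta$ is a Schwartz function with Fourier support in $1\le|\xi|\le2$, then $\|H^*(\zeta*g)\|_{L^{2,\infty}}\le C_\zeta\|g\|_2$.*

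Define $[\,\cdot\,]_R'$ like $[\,\cdot\,]_R$, with four derivatives in place of five. Put $\mathcal Mg(x)=\sup_A[g_{x,A}]_R'$. Constants below depend only on $R$.

**Lemma 12.** *If $g$ is a Schwartz function with Fourier support in $2^{j-1}\le|\xi|\le2^{j+1}$, then $\|\mathcal Mg\|_{L^{2,\infty}}\le C\|g\|_2$.*

*Proof.* We allow complex $g$, and write $\xi=r\omega(\theta)$ with $\omega(\theta)=(\cos\theta,\sin\theta)$. The operator $\mathcal M$ is sublinear and commutes with rotations and dilations. After a finite smooth partition of unity, we may therefore assume that $\hat g$ is supported where $5/4\le r\le7/4$ and $0<\theta<1$.

Let $\varphi$ be a test function for $[\,\cdot\,]_R'$, and put $\Phi(\xi)=\int\varphi(y)e^{iy\cdot\xi}\,dy$. The function $x\mapsto\langle g_{x,A},\varphi\rangle$ is obtained from $g$ by the multiplier
$$\mu(r,\theta)=\Phi(rA^\top\omega(\theta)).$$
We have $|\nabla^k\Phi(\xi)|\le C(1+|\xi|)^{-4}$ for $k\le3$. So for $k\le2$, the functions $\Phi_k=(\xi\cdot\nabla)^k\Phi$ satisfy
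$$|\Phi_k(\xi)|+|\nabla\Phi_k(\xi)|\le C(1+|\xi|)^{-2},\qquad(r\partial_r)^k\mu=\Phi_k(rA^\top\omega(\theta)).$$
The curve $\theta\mapsto rA^\top\omega(\theta)$ is an ellipse. By convexity, its part inside a disc of radius $\rho$ has length at most $2\pi\rho$. Summing over dyadic $\rho$ gives, uniformly in $A$ and $r$,
$$\int_0^1|\partial_\theta(r\partial_r)^k\mu|\,d\theta\le C\qquad(k\le2).$$

Choose $\chi\in C_c^\infty(1,2)$ equal to $1$ on $[5/4,7/4]$, and expand
$$\chi(r)\mu(r,\theta)=\sum_{n\in\mathbb Z}c_n(\theta)e^{2\pi inr}\qquad(1\le r\le2).$$
Two integrations by parts give $|c_n(0)|+\int_0^1|c_n'|\le C(1+n^2)^{-1}$. On the support of $\hat g$,
$$c_n(\theta)=c_n(0)+\int_0^1c_n'(s)\,\frac{1+\operatorname{sgn}(\xi\cdot\omega(s+\pi/2))}2\,ds.$$
Define $g_n$ by $\hat g_n=e^{2\pi in|\xi|}\hat g$. These functions do not depend on $A$ or $\varphi$, so
$$\mathcal Mg\le C\sum_n(1+n^2)^{-1}\big(|g_n|+H^*g_n\big).$$
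Now apply the theorem of Lacey and Li with $\hat\zeta(\xi)=\chi(|\xi|)$. The lemma follows, because $\|g_n\|_2=\|g\|_2$ and $L^{2,\infty}$ is normable. ∎

*The maximal inequality.* Let $f$ be a Schwartz function whose Fourier support is compact and avoids the origin. Write $f=\sum_jf_j$ as a finite Littlewood–Paley sum, and put
$$g_j=2^{-j}\nabla f_j,\qquad h_j=2^j\nabla\Delta^{-1}f_j,\qquad S=\sup_j(\mathcal Mg_j+\mathcal Mh_j).$$
For vector fields, $\mathcal M$ is summed over the components. By Lemma 12,
$$|\{S>\lambda\}|\le C\lambda^{-2}\sum_j\|f_j\|_2^2\le C\lambda^{-2}\|f\|_2^2 .$$

We claim that $D^*f\le CS$. Fix $x$, $A$ and a unit vector $e$ with $|Ae|=a=a(A)$. After composing $A$ with a rotation, we may assume that $e=e_1$.

If $2^ja\ge1$, we use $f_j=2^{-j}\operatorname{div}h_j$ and obtain
$$\langle(f_j)_{x,A},\varphi\rangle=-2^{-j}\int A^{-1}h_j(x+Ay)\cdot\nabla\varphi(y)\,dy .$$
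Hence $[(f_j)_{x,A}]_R\le C(2^ja)^{-1}S(x)$.

If $2^ja<1$, put $r_j(y)=f_j(x+y_2Ae_2)$, which lies in $\mathcal R_{e_1}$. With $A_s=A\operatorname{diag}(s,1)$,
$$(f_j)_{x,A}(y)-r_j(y)=2^j\int_0^1y_1\,(Ae_1)\cdot g_j(x+A_sy)\,ds .$$
Hence $[(f_j)_{x,A}-r_j]_R\le C\,2^ja\,S(x)$. Summing the two geometric series proves the claim.

For fixed $(x,A)$, the seminorm $Df(x,A)$ is continuous on $L^2$. So $D^*f\le\liminf D^*f_n$ whenever $f_n\to f$ in $L^2$, and the weak type bound extends to all of $L^2$ by density. The operator $D^*$ is sublinear, and $\|D^*f\|_\infty\le|B_R|\|f\|_\infty$. Marcinkiewicz interpolation gives the bound for $p>2$.

*The limit.* For $f_0\in C_c^\infty$,
$$Df_0(x,A)\le C\min\big(a(A)\|\nabla f_0\|_\infty,\ |\det A|^{-1}\|f_0\|_1\big).$$
If $A\notin K_n$, then $a(A)\le n^{-1/2}$ or $|\det A|\ge n^{1/2}$. So $D_n^*f_0\to0$ uniformly. For $f\in L^p$, it follows that $\lim_nD_n^*f\le D^*(f-f_0)$. Letting $f_0\to f$ in $L^p$ shows that the limit vanishes almost everywhere. ∎

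### Proof of Theorem 5

(a) By (1) and edge-blindness, $F(f_{x,A})\le L\,Df(x,A)$. Hence $0\le T_Ff\le LD^*f$.

For $A\in K_n$, (1) also gives
$$|F(f_{x,A})-F(f'_{x,A})|\le C_n\big(|f-f'|*1_{B_{nR}}\big)(x).\tag{5}$$
Treat $A\in K_n$ and $A\notin K_n$ separately, and use $D_n^*f'\le D_n^*f+D^*(f-f')$. This yields, almost everywhere,
$$|T_Ff-T_Ff'|\le C_n|f-f'|*1_{B_{nR}}+LD_n^*f+LD^*(f-f').$$
Let $f'\to f$, and then let $n\to\infty$. Theorem 4 gives convergence in measure on bounded sets. If $p>2$, it gives convergence in $L^p$, since $D_n^*f\to0$ in $L^p$ by dominated convergence.

(b) Where $D_n^*f(x)<\tau$, the integrand of $P_Ff(x)$ is continuous and vanishes outside $K_n$. For almost every $x$, this holds for some $n$. Where $D_n^*f<\tau/2$ and $D^*(f-f')<\tau/2$, both integrands vanish outside $K_n$, and (5) gives
$$|P_Ff-P_Ff'|\le C_n'|f-f'|*1_{B_{nR}}.$$
Stability follows by taking the same limits as in (a). ∎

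### Proof of Theorem 6

*Step 1: a minimal pattern.* Real trigonometric polynomials, with arbitrary frequencies, are dense in $L^1(B_R)$. Among those with $F>0$, choose $u^*$ whose frequencies lie on the fewest lines through the origin, say $q$. Edge-blindness gives $q\ge2$.

Let $\mathcal T$ be the class of real trigonometric polynomials that need at most $q-1$ lines. Then $F\le0$ on $\mathcal T$. This class is closed under scalar multiplication and affine changes of variable.

Composing the argument of $F$ with a rotation does not change $T_F$. We may therefore assume that
$$u^*(z,t)=u(z,t)+r(t),\qquad u(z,t)=\sum_k\alpha_k(t)e^{i\xi_kz}\in\mathcal T,\qquad\xi_k\ne0 .$$
Fix a small $\varepsilon>0$. Below, $C$ depends only on $F$ and $u^*$.

*Step 2: a cutoff.* Lemma 10 gives slots $J_l$ and a step function $\tilde r(t)$, supported on their cores, with $[r-\tilde r]_R<\varepsilon$. Choose $0<\gamma_0\le1$ so that the slots miss $[-2\gamma_0,2\gamma_0]$. For $M\ge(R+1)^2$, let $\psi=0$ on the slots, and let
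$$\psi(t)=\min\Big\{1,\Big(2-\frac{2\log^+|t|}{\log M}\Big)_+\Big\}$$
elsewhere. We claim that, after shrinking the slots and enlarging $M$,
$$\inf_{\lambda\in\mathbb R}\|\psi(t_0+\ell(\cdot))-\lambda\|_{L^1(B_R)}<\varepsilon\tag{6}$$
for every $|t_0|\le\gamma_0$ and every linear form $\ell$ on $\mathbb R^2$.

This is clear for $\ell=0$. Otherwise, the set of $y\in B_R$ for which $t_0+\ell(y)$ lies in a slot is empty if $R|\ell|<\gamma_0$. In all cases, it has measure at most $2R^2\sum_l|J_l|/\gamma_0$. Off the slots, $\psi$ is a function of $\log^+|t|$ with Lipschitz constant $2/\log M$. Moreover,
$$\big|\log^+|t_0+\ell(y)|-\log^+|\ell|\big|\le\log2+\big|\log(|\ell(y)|/|\ell|)\big|,$$
and the integral of the right side over $B_R$ is finite and independent of $\ell$. This proves (6). We also arrange that $\sum_l|J_l|<\varepsilon$.

*Step 3: the signals.* Take $\mathcal U$ from Lemma 9 for these slots and this $M$, with $m=1$ and accuracy $\varepsilon_1$. Put
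$$f_\delta(z,t)=\psi(t)\sum_{U\in\mathcal U}1_{U(t)}(z)\,u\Big(\frac{z-tv_U}\delta,t\Big),\qquad f_\delta'=f_\delta+\tilde r(t)\,1_{\bigcup U(t)}(z).$$
The intervals $U(t)$ are disjoint wherever $\psi(t)\ne0$. So both signals are bounded by $\|u\|_\infty+\|\tilde r\|_\infty$. They are supported in $[-1,1]\times[-M,M]$, and they differ on a set of measure at most $2R\varepsilon_1$.

Define $X_\delta$ and $A$ by (3) and (4), using the frequencies $\xi_k$ and a sufficiently small $\gamma\le\gamma_0$. For small $\delta$, the view of $f_\delta'$ on $B_R$ is
$$\psi(t)\,u(z_0/\delta+y,t)+\tilde r(t),\qquad t=t_0+\tau .$$
Its pattern distance from $u^*$ is at most $C\varepsilon$. Hence
$$T_Ff_\delta'\ge F(u^*)-C\varepsilon\quad\text{on }X_\delta.\tag{7}$$
As before, $|X_\delta|\ge c>0$ for small $\delta$, with $c$ independent of $\varepsilon_1$.

*Step 4: the first signal is not detected.* We claim that
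$$\limsup_{\delta\to0}\ \sup_{X_\delta}T_Ff_\delta\le C\varepsilon.\tag{8}$$
Take $\delta_n\to0$, points $x_n\in X_{\delta_n}$ and arbitrary invertible $A_n$. Let $v_n=(f_{\delta_n})_{x_n,A_n}$. It suffices to find a subsequence along which $\limsup F(v_n)\le C\varepsilon$. We may assume that $x_n\to(z_*,t_*)$, where $|t_*|\le\gamma$ and $z_*$ lies in the closed middle half of one interval $U_*(t_*)$.

If $\|A_n\|\to\infty$, the uniformly bounded functions $v_n$ are supported in strips whose widths tend to $0$. Then $F(v_n)\to0$.

Otherwise, we may assume that $A_n\to A$, where $A$ may be singular. Consider the term of $v_n$ that belongs to a given $U$.

- If $A^\top(1,-v_U)\ne0$, the term is a finite sum of exponentials whose frequencies tend to infinity, multiplied by amplitudes that converge in $L^1(B_R)$. The test functions form a precompact set in the supremum norm. So the seminorm of the term tends to $0$ by the Riemann–Lebesgue lemma.
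- If $A^\top(1,-v_U)=0$, the factor $1_{U(t)}(z)$ is eventually constant on $x_n+A_nB_R$. Its value is $1$ for $U=U_*$ and $0$ for all other $U$.

Up to $o(1)$ in pattern distance, $v_n$ is therefore either $0$ or of the form $\psi(t_n+\ell_n(\cdot))\,(u\circ g_n)$. Here $|t_n|\le\gamma$, $\ell_n$ is a linear form, and $g_n\in G_2$. By (6), this function is within $\varepsilon\|u\|_\infty$ of an element of $\mathcal T$. This proves (8).

Fix $\varepsilon$ so small that (7) and (8) give $T_Ff_\delta'-T_Ff_\delta\ge F(u^*)/2$ on $X_\delta$ for small $\delta$. Now let $\varepsilon_1\to0$, choosing $\delta$ accordingly. ∎

### Proof of Theorem 7

The positive and negative parts of $\Psi$ are continuous and equivariant. So we may assume that $\Psi\ge0$, and it suffices to find one edge-blind network with error at most $4\varepsilon$.

*Step 1: properness.* There is $N$ such that $A\in K_N$ whenever $g=[x,A]$ and both $f$ and $f\circ g$ lie in $\mathcal C$.

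Indeed, by compactness some disc $B$ carries more than $3/4$ of $\int|f|^p$ for every $f\in\mathcal C$. If also $f\circ g\in\mathcal C$, then $B\cap gB$ carries at least half of $\int|f|^p$. Since $0\notin\mathcal C$, uniform integrability bounds $|B\cap gB|$ from below. But $|B\cap gB|\le C\,a(A)$, so $\|A^{-1}\|$ is bounded. Exchanging the two signals bounds $\|A\|$.

*Step 2: pointwise targets.* For $\rho>0$, put
$$\Theta(f,x)=\frac1{|B_\rho|}\int_{B_\rho}\Psi f(x+y)\,dy,$$
$$\Omega f(x)=\sup_{A\in K_N}\Big|\frac1{|B_\rho|}\int_{B_\rho}\Psi f(x+Ay)\,dy-\Psi f(x)\Big|.$$
The function $\Omega f(x)$ is at most $C_N$ times the mean of $|\Psi f(x+y)-\Psi f(x)|$ over $|y|\le N\rho$. Since $\Psi(\mathcal C)$ is compact, we can fix $\rho$ and a closed disc $W$ such that
$$\|\Omega f\|_p<\varepsilon,\qquad\|\Psi f\|_{L^p(\mathbb R^2\setminus W)}<\varepsilon\qquad(f\in\mathcal C).$$

Let $Y=\mathcal C\times W$. For $s=(f',x')\in Y$, write $u_s=f'_{x',\mathrm{Id}}$. Both $u_s$ and $\Theta(s)$ depend continuously on $s$. Step 1 and the equivariance of $\Psi$ give, for $f\in\mathcal C$,
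$$f_{x,A}=u_s\quad\Longrightarrow\quad|\Theta(s)-\Psi f(x)|\le\Omega f(x).\tag{9}$$

*Step 3: edge-blind detectors.* Let $k_1,k_2,\dots$ be dense in $C_c^\infty(\mathbb R^2)$ and closed under partial differentiation. Put
$$N_n(u)=n\max_{i\le n}|\langle u,k_i\rangle|,\qquad F_n(u)=\max_{s\in Y}\big(\Theta(s)-N_n(u-u_s)\big)_+ .$$
The maps $F_n$ decrease in $n$.

A nonzero $L^p$ function is not constant along any direction. By compactness of $Y\times S^1$, there are $n_0$ and $c>0$ with
$$\max_{i\le n_0}|\langle u_s,\partial_ek_i\rangle|\ge c\qquad(s\in Y,\ |e|=1).$$
For $r\in\mathcal R_e$, we have $\langle r,\partial_ek_i\rangle=0$. So once $n$ is large, $N_n(r-u_s)\ge nc/2$ for every ridge function $r$ and every $s$. Thus there is $n_1$ such that, for $n\ge n_1$, the map $F_n$ is a detector that vanishes on ridge functions.

*Step 4: the upper bound.* Let $f\in\mathcal C$. By Theorem 4, for almost every $x$, the value $F_{n_1}(f_{x,A})$ tends to $0$ as $A$ leaves compact sets. Fix such an $x$, and suppose that $\lambda=\lim_nT_{F_n}f(x)>0$. Choose $A_n$ and $s_n$ with
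$$\Theta(s_n)-N_n(f_{x,A_n}-u_{s_n})\to\lambda .$$
Since $F_n\le F_{n_1}$, the $A_n$ stay in a compact set. Along a subsequence, $(A_n,s_n)\to(A,s)$. The numbers $N_n(f_{x,A_n}-u_{s_n})$ are bounded, which forces $f_{x,A}=u_s$. By (9),
$$\lambda\le\Theta(s)\le\Psi f(x)+\Omega f(x).$$
Since $T_{F_{n_1}}f\in L^p$, dominated convergence gives
$$\lim_n\|(T_{F_n}f-\Psi f)_+\|_p<\varepsilon .$$
These norms decrease in $n$, and they are continuous in $f$ by Theorem 5. By compactness, a single $n$ makes them less than $\varepsilon$ on all of $\mathcal C$.

*Step 5: the network.* Define $F$ like $F_n$, with $Y$ replaced by a finite subset. If this subset is dense enough, then
$$F_n-\varepsilon|W|^{-1/p}\le F\le F_n$$
everywhere. The detector $F$ is edge-blind. It is built from finitely many lifted channels by affine maps and maxima, so it is a ReLU network with $1\times1$ convolution layers.

Step 4 gives $\|(T_Ff-\Psi f)_+\|_p<\varepsilon$. For $x\in W$,
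$$T_Ff(x)\ge F(f_{x,\mathrm{Id}})\ge\Theta(f,x)-\varepsilon|W|^{-1/p}\ge\Psi f(x)-\Omega f(x)-\varepsilon|W|^{-1/p}.$$
Outside $W$, we have $T_Ff\ge0$. Hence $\|(\Psi f-T_Ff)_+\|_p<3\varepsilon$, and therefore $\|\Psi f-T_Ff\|_p<4\varepsilon$ for every $f\in\mathcal C$. ∎
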